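\documentclass[twocolumn,prl]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\AC}{\mathsf{AC}^0}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}

\title{Quantum-Classical Separations in Shallow-Circuit-Based Learning\\ against All Prime Moduli at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare constant-depth quantum classifiers with classical neural networks that contain neurons of unbounded connectivity. We construct \textit{one} classification task on $n$ bits that a constant-depth circuit on $O(n)$ qubits represents with zero loss, and that is hard, for \textit{every} prime $p$, for networks with global pooling and summation modulo $p$. At constant depth and polynomial size these networks, which include all $\AC[p]$ circuits, label a uniformly random sample correctly with probability at most $\exp(-n/\polylog n)$. The exponent is optimal up to the polylogarithmic factor, and the quantum circuit can be made local in two dimensions. Earlier separations from $\AC[p]$ use a different task for each prime, with a depth in qubit gates that grows with $p$. For each fixed prime, we also show that a variant of the task tolerates inverse polylogarithmic depolarizing noise without error correction.
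\end{abstract}
\maketitle

A basic question in quantum machine learning is which input-output behaviors a quantum model can represent and a comparable classical model cannot~\cite{Biamonte,Cerezo}. Against general efficient classical learners, the known answers rest on computational assumptions~\cite{Liu}. Unconditional answers become possible when both models are shallow. Bravyi, Gosset, and K\"onig found a relation that constant-depth quantum circuits solve exactly and that requires logarithmic depth with classical gates of bounded fan-in~\cite{BGK}. This was later strengthened to average-case bounds with very small success probability~\cite{LeGall,CSV}. Zhang, Gong, Li, and Deng brought the question to supervised learning~\cite{Zhang}. Their main theorem gives, for each $0<\epsilon<1$, a task that a shallow variational circuit represents exactly, while a network of bounded connectivity needs depth $\Omega(\epsilon\log n)$ to succeed with probability $\exp(-\gamma n^{1-\epsilon})$. They asked for an extension to unbounded connectivity.

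For Boolean circuits, separations are known against unbounded fan-in AND and OR gates~\cite{WKST} and some generalizations of them~\cite{GK}. The class $\AC[p]$, which also allows counting modulo a prime $p$, was first reached with the help of quantum advice~\cite{WKST,Grilo} or interaction~\cite{GS}. Two recent papers remove these resources. Caha and Coiteux-Roy give, for each $p$, a bounded-error separation with a constant gap in success probability, and for $p=2$ a noise-tolerant separation in two dimensions~\cite{CCR}. De Oliveira and Hsieh give, for each $p$, an exactly solvable relation on which $\AC[p]$ circuits of depth $D$ and size $\exp(\gamma n^{1/(4D)})$ succeed with probability $\exp(-\Omega(n^{1/(4D)}))$~\cite[Theorem 1.1]{dOH}. In both works the prime is chosen before the task. Their circuits for general $p$ use operations on $p$-dimensional systems, whose depth in qubit gates grows with $p$. Running these circuits side by side therefore does not give a constant-depth solver for a task that is hard for all primes.

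In this paper, we choose the task first. One relation, represented with zero loss at an absolute constant depth, defeats the networks associated with every prime. We also determine the exponent of the best classical success probability for this relation, up to logarithmic factors, in terms of a single parameter of the network. The resulting bound contains the main theorem of Ref.~\cite{Zhang} for all $\epsilon$ at once, and it is $\exp(-n/\polylog n)$ for $\AC[p]$. We then turn to noisy circuits.

\textit{Notations.---}We use the setting of Ref.~\cite{Zhang}. A task is a relation $R:\{0,1\}^n\times\{0,1\}^m\to\{0,1\}$, where $R(\x,\y)=1$ means that $\y$ is an acceptable label for the sample $\x$. A possibly randomized classifier $C$ has loss
\begin{align}
\LL_P(R,C)=1-\Pr[R(\x,C(\x))=1],
\end{align}
with $\x$ uniform on $\{0,1\}^n$. A quantum classifier applies arbitrary parametrized one- and two-qubit gates to $|\x\rangle|0\cdots0\rangle$ and measures $m$ qubits. Logarithms are to base two.

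For a prime $p$, a \textit{$p$-network} is a feedforward network with Boolean inputs and outputs and real internal values. Its size $s$ is the number of neurons, including the inputs. A neuron receives the values $v_i$ of distinct earlier neurons and is of one of three kinds, each with a cost.
\begin{itemize}
\item A \textit{general} neuron computes any function of $K\ge1$ values. Its cost is $K$.
\item A \textit{modular} neuron computes $F(\sum_i g_i(v_i)\bmod p)$, with integer-valued $g_i$. Its cost is $p-1$.
\item A \textit{pooling} neuron computes $F(\max_i g_i(v_i))$, with real-valued $g_i$. Its cost is $(p-1)\lceil2\log(2s)\rceil$.
\end{itemize}
The functions $F$ and $g_i$ are arbitrary, and the last two kinds have unbounded connectivity. The \textit{formal degree} $d\geq1$ is the largest product of costs along a path. A randomized network of formal degree $d$ is a distribution over networks of formal degree at most $d$. A depth-$D$ network of connectivity $K$ has $d\le K^D$, and a depth-$D$ $\AC[p]$ circuit has $d\le O_p(\log s)^D$.

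\textit{Separations for noiseless quantum circuits.---}Our main result is the following.

\begin{theorem}\label{thm:main}
For every $n$ there is a relation $R^*:\{0,1\}^n\times\{0,1\}^m\to\{0,1\}$ that a quantum circuit of depth $O(1)$ on $O(n)$ qubits represents with zero loss, where both implied constants are absolute. For every prime $p$, every randomized $p$-network $C$ of formal degree $d$ satisfies
\begin{align}\label{eq:main}
1-\LL_P(R^*,C)\le2\exp\left(-\frac{\gamma_p\,n}{d^2\log^4(2d)}\right),
\end{align}
where $\gamma_p>0$ depends only on $p$.

The same holds for a relation $R^*_{\rm 2D}$ whose circuit has only nearest-neighbor gates on a square grid, with $d^4\log^4(2n)$ in place of $d^2\log^4(2d)$.
\end{theorem}

\begin{proof}[Proof outline]
The full proof is in Secs.~I and II of the Supplementary Materials. The input is divided into blocks, each aimed at one prime $p$ and one range of $d$. A block determines a vector $h(\x)$ of sums modulo a number $M\in\{6,10,15\}$ coprime to $p$. The circuit writes these sums into the phases of randomly shifted cat states. It then measures every qubit of those states with a three-outcome measurement, which needs a single two-qubit gate and leaves behind only $p$th roots of unity. We couple the cat states so that, whichever roots of unity appear, the amplitude of the outcome $\y$ vanishes for some value $\bar h(\y)$ of the sums. Hence $\bar h(\y)\ne h(\x)$ with certainty, and this inequality is the task.

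The map $\bar h$ has low degree over $\F_p$. A successful network thus yields low-degree polynomials that exclude a value of $h$ in every block, on at least half of the samples that it labels correctly. A dimension count shows that the density of such a set of samples is exponentially small in the number of blocks.
\end{proof}

For connectivity $K\geq2$, Eq.~\eqref{eq:main} shows that success probability $\exp(-\gamma n^{1-\epsilon})$ requires depth $(\epsilon/2-o(1))\log_Kn$. This recovers the theorem of Ref.~\cite{Zhang} with a relation that does not depend on $\epsilon$. The depth bound $\Omega(\epsilon\log n)$ also survives the addition of any number of modular neurons for a fixed prime.

For $p$-networks of constant depth $D$ and polynomial size, we obtain
\begin{align}\label{eq:ac}
1-\LL_P(R^*,C)\le\exp\left(-\frac{n}{(\log n)^{2D+o(1)}}\right).
\end{align}
Success probability $\exp(-n^{1-\epsilon})$ requires size $\exp(n^{\epsilon/(2D)-o(1)})$. At the size considered in Ref.~\cite{dOH}, our bound is $\exp(-n^{1/2-o(1)})$, compared with $\exp(-\Omega(n^{1/(4D)}))$ there. In complexity-theoretic terms, exact $\mathsf{QNC}^0$ with arbitrary two-qubit gates solves a search problem outside $\bigcup_p\AC[p]$.

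These bounds are close to optimal in two senses. First, on any task that admits zero loss, some constant output succeeds with probability at least $2^{-n}$. No task can therefore improve the exponent in Eq.~\eqref{eq:ac} by more than a polylogarithmic factor. Second, for every $p$ and $d$, a $p$-network of formal degree at most $d$ succeeds on $R^*$ with probability $\frac12\exp(-O_p(n\log(2n)/d^2))$ (Proposition~\ref{prop:tight}).

Several ingredients come from earlier work. Shifted cat states on trees are due to Ref.~\cite{WKST} and were developed in Refs.~\cite{WP,Grilo}. Ref.~\cite{CCR} stores a sum modulo $6$ in such a state and measures in a $p$-dimensional Fourier basis, keeping the runs in which the residual phases agree. Exclusion by a joint measurement is familiar from Ref.~\cite{PBR}. The classical analysis uses the Razborov--Smolensky method~\cite{Razborov,Smolensky}, and our dimension count adapts the character-shifting argument for repeated instances of Ref.~\cite{dOH}.

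The main new ingredient is a circuit, of depth independent of $p$, in which \textit{every} outcome excludes a value of the sums. The near-linear exponent comes from a more elementary step that is not tied to our relation. We use many short blocks and approximate the network only on its own success set, so that the approximation costs a factor of two and no additive error.

\textit{Noisy quantum circuits.---}Suppose now that each qubit suffers a uniformly random nontrivial Pauli error with probability $\eta$ after each layer, independently. The blocks of our circuit are short and do not interact. We can therefore tolerate noise by accepting a small fraction of failed blocks, an idea used for other tasks in Refs.~\cite{CSV,BJ}.

\begin{theorem}\label{thm:noise}
For every prime $p$ there is $\gamma'_p>0$ with the following property. For every $n$ and $\eta\in[1/n,\gamma'_p]$, there is a relation on $n$-bit samples on which a constant-depth circuit with $O(n)$ qubits and noise rate $\eta$ has loss at most $\exp(-\gamma'_p\eta n)$. Every randomized $p$-network with $d\log(2d)\le\gamma'_p/\sqrt\eta$ has loss at least $1-2\exp(-\gamma'_p\eta n)$ on this relation.
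\end{theorem}

\begin{proof}[Proof outline]
We use blocks whose length is a small multiple of $1/\eta$, so that most blocks see no error. The classical bound survives a union bound over the set of failed blocks. Section III of the Supplementary Materials gives the details.
\end{proof}

Against polynomial-size networks of constant depth $D$, the rate $\eta=(\log n)^{-2D-1}$ suffices for large $n$. The noisy circuit then succeeds with probability close to one, whereas the noisy circuit of Ref.~\cite{Zhang} succeeds with probability $\exp(-\Theta(\eta n))$ on its exact relation. At a constant noise rate, Theorem~\ref{thm:noise} only excludes networks of bounded formal degree. It therefore does not supersede the fault-tolerant separations of Refs.~\cite{BGKT,CCR}.

\textit{Outlook.---}Two gates in our circuit have parameters that depend on $p$. This is natural for variational circuits, but it means that the family for all primes does not use a fixed finite gate set, as the single-prime constructions of Refs.~\cite{dOH,CCR} do. We do not know whether a finite gate set, a one-dimensional layout, or a constant noise rate is compatible with hardness for all primes. The constants $\gamma_p$ are also extremely small, so the results are asymptotic. A smaller exclusion gadget would be needed before an experiment could be considered.

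\clearpage
\onecolumngrid
\setcounter{secnumdepth}{2}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thedefinition}{S\arabic{definition}}
\renewcommand{\theproposition}{S\arabic{proposition}}

\begin{center}
{\large\bf Supplementary Materials for:\\ Quantum-Classical Separations in Shallow-Circuit-Based Learning\\ against All Prime Moduli at Once}
\end{center}

Section I constructs one block and its exact quantum solver. Section II proves the classical bound, assembles the blocks into the relations of Theorem~\ref{thm:main}, and shows that the bound is nearly tight. Section III treats noise. Implied constants are absolute unless they carry a subscript.

\section{The Quantum Circuit and the Elementary Relation}

Fix a prime $p$. Let $q_1,q_2$ be the two smallest primes other than $p$, and put $M=q_1q_2\in\{6,10,15\}$. Define
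\begin{align}
\omega=e^{2\pi i/M},\qquad \zeta=e^{2\pi i\lfloor p/2\rfloor/p},\qquad r=2(p-1),\qquad \nu=\left\lceil\log\left(2^{r+1}M^{r+2}p^{2r+2}\right)\right\rceil.
\end{align}
Then $\zeta$ is a primitive $p$th root of unity with negative real part. We use Boolean variables $u=(a,w)\in\{0,1\}^\nu\times\{0,1\}^r$ and the quadratic form
\begin{align}
Q(w)=\sum_{i=1}^{p-1}w_{2i-1}w_{2i}.
\end{align}
A function of $u$ with values in $\Z_p$ or $\Z_M$ is \textit{slice-affine} if it is an affine function of $w$ for each fixed $a$.

Let $\FF$ be the family of nonempty sets of variables that contain at most one of $w_1,\dots,w_r$. Its size $t=2^\nu(r+1)-1$ depends only on $p$. A function that depends only on the variables of one set $S\in\FF$ is slice-affine. Every function of $a$ is a multilinear polynomial, so the slice-affine functions are exactly the linear combinations of $1$ and the monomials $u^S=\prod_{i\in S}u_i$ with $S\in\FF$.

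The following lemma is the reason that the quantum loss is exactly zero.

\begin{lemma}\label{lem:cancel}
For every slice-affine $\kappa$ with values in $\Z_p$, there is a slice-affine $\lambda$ with values in $\Z_M$ such that
\begin{align}
\sum_{u=(a,w)}\zeta^{Q(w)+\kappa(u)}\,\omega^{\lambda(u)}=0.
\end{align}
\end{lemma}

\begin{proof}
Call the affine function $\kappa(a,\cdot)$ the type of the slice $a$. There are $P=p^{r+1}$ possible types. For a type $\varphi$, let
\begin{align}
W_\varphi=\Big\{\sum_{w\in\{0,1\}^r}\zeta^{Q(w)+\varphi(w)}\omega^{\psi(w)}\ :\ \psi\text{ affine with values in }\Z_M\Big\}.
\end{align}
We must choose one element of $W_{\kappa(a,\cdot)}$ for each $a$ so that the choices sum to zero. We use two facts, in which repeated elements are allowed.

(i) \textit{For every $N\ge M$, zero is a sum of exactly $N$ elements of $W_\varphi$.} The set $W_\varphi$ is closed under multiplication by $\omega$. The $q$th roots of unity sum to zero for $q=q_1,q_2$, so zero is a sum of $q_1$ elements and also a sum of $q_2$ elements. Every $N\ge q_1q_2$ is a nonnegative integer combination of $q_1$ and $q_2$.

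(ii) \textit{For every $e\in\Z_p$, the number $-\zeta^e$ is a sum of at most $M^{r+1}$ elements of $W_\varphi$.} Up to a constant, $Q+\varphi$ is a sum of $p-1$ nonconstant $\Z_p$-valued functions of disjoint pairs of variables. By the Cauchy--Davenport inequality $|A+B|\ge\min(p,|A|+|B|-1)$, it takes every value in $\Z_p$. Choose $w^0$ at which it equals $e$. For $q\in\{q_1,q_2\}$, add the $q^r$ elements given by
\begin{align}
\psi(w)=\frac Mq\,\xi\cdot(w-w^0),\qquad \xi\in\{0,\dots,q-1\}^r.
\end{align}
Only the terms with $w=w^0$ survive, and the sum is $q^r\zeta^e$. Choose integers $0\le\alpha\le q_2^r$ and $0\le\beta\le q_1^r$ with $\alpha q_1^r-\beta q_2^r=-1$. Since $-1=\omega+\dots+\omega^{M-1}$, the negative of an element of $W_\varphi$ is a sum of $M-1$ elements. Hence $-\zeta^e$ is a sum of $\alpha q_1^r+(M-1)\beta q_2^r\le M^{r+1}$ elements.

Let $\varphi^*$ be a most frequent type. It occurs in at least $2^\nu/P\ge2^{r+1}M^{r+2}P$ slices. By (i), each other type that occurs at least $M$ times can be made to contribute zero. The remaining types other than $\varphi^*$ occupy at most $MP$ slices. On these we take $\psi=0$, so that they contribute a sum of at most $2^rMP$ powers of $\zeta$. By (ii), we can cancel this contribution using at most $2^rM^{r+2}P$ slices of type $\varphi^*$. At least $M$ slices of that type are left, and (i) makes their contribution zero.
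\end{proof}

We next describe the wiring of a block. Its parameters are $p$ and a number $b\ge t^2$ that is a power of four. For each $S\in\FF$ there is a rooted tree $\TT_S$ with $b$ distinguished nodes, called \textit{ports}. The root of $\TT_{\{i\}}$ is the \textit{source} of the variable $u_i$. For $|S|\ge2$, fix some $i\in S$ and give the root of $\TT_S$ two parents, one in $\TT_{\{i\}}$ and one in $\TT_{S\setminus\{i\}}$. A node that is not a root has only its tree parent. The resulting directed graph is acyclic. We use two layouts.

\textit{Binary layout.} Each $\TT_S$ is a binary tree with $b$ nodes and height at most $\log b$, and all its nodes are ports. A tree supplies a parent to at most $t\le b$ roots, and we use a different node for each of them.

\textit{Planar layout.} Put $L=\sqrt b\ge t$. List $\FF$ as $S_1,\dots,S_t$, beginning with $\{w_1\},\dots,\{w_r\}$. Place $t$ squares of $L\times L$ sites side by side. The ports of $\TT_{S_i}$ occupy the sites of square $i$, and are joined along its bottom row and along all its columns. The root is the bottom right corner for odd $i$ and the bottom left corner for even $i$. In particular, the sources of $w_{2i-1}$ and $w_{2i}$ are adjacent. Add to $\TT_{S_i}$ a horizontal path of new nodes along row $i$ of the whole rectangle, attached to the port at one of its sites in square $i$. Whenever a root needs a parent from $\TT_{S_i}$, attach to this path a vertical path of new nodes that runs down the column of that root and ends at its site. The last node serves as the parent. Each site now holds at most four nodes, every edge joins equal or adjacent sites, and the trees have height $O(t\sqrt b)$.

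In both layouts there are at most $4tb$ nodes, and their degrees are bounded by an absolute constant. Each port $v$ receives four input bits, read as a symbol $x_v\in\{0,\dots,15\}$. A block thus has $4tb$ input bits. Define $h(\x)\in\Z_M^{\FF}$ by
\begin{align}
h_S(\x)=\sum_{v\text{ port of }\TT_S}x_v\pmod M.
\end{align}

The circuit gives each node a four-qubit register holding a value $c_v\in\Z_M$ in binary. It has four steps.
\begin{enumerate}
\item Prepare the sources in the state proportional to $\sum_u\zeta^{Q(w)}|u\rangle$. This is a product of one- and two-qubit states. Prepare every other node in the uniform superposition over $\Z_M$.
\item For every node $v$ other than a source, write the \textit{syndrome}
\begin{align}\label{eq:syn}
\sigma_v=c_v-\prod_{v'\text{ parent of }v}c_{v'}\pmod M
\end{align}
into a fresh four-qubit register.
\item At every port, apply the phase $\omega^{x_vc_v}$, using the input qubits as controls.
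\item Pair each qubit of each node register with an ancilla, and apply a two-qubit gate that acts as
\begin{align}\label{eq:erase}
|\beta\rangle|0\rangle\longmapsto\sum_{e\in\{-1,0,1\}}\sqrt{\mu_e}\,\zeta^{e\beta}|e\rangle,\qquad
\mu_0=\frac{|\mathrm{Re}\,\zeta|}{1+|\mathrm{Re}\,\zeta|},\qquad
\mu_{\pm1}=\frac1{2+2|\mathrm{Re}\,\zeta|}.
\end{align}
Here $\beta\in\{0,1\}$, and the states $|e\rangle$ are three of the four computational basis states of the pair.
\end{enumerate}
We have $\sum_e\mu_e=1$ and $\sum_e\mu_e\zeta^e=0$. The two images in Eq.~\eqref{eq:erase} are therefore orthonormal, and such a gate exists. Finally, all qubits other than the inputs are measured. The output $\y$ consists of the syndromes $\sigma_v$ and the outcomes $e_{v,i}$ for $i=1,\dots,4$.

Each operation acts on at most $16$ qubits, so it is an exact product of a bounded number of one- and two-qubit gates~\cite{Barenco}. Operations within a step commute, and each register takes part in a bounded number of them. The circuit therefore has $O(tb)$ qubits and depth $O(1)$, \textit{with constants independent of $p$ and $b$}. In the planar layout, replace each site by a patch of qubits of constant size. Every operation then lies in a region of bounded diameter, and swaps make all gates nearest-neighbor at constant cost.

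We now associate an excluded value with each output string. To cover all bit strings, read the four bits of a syndrome as an integer modulo $M$, and read the unused two-bit outcome as $e=0$. Let the \textit{offset} $z_v\in\Z_M$ be the sum of the syndromes on the tree path from the root to $v$, with the root omitted. Given the syndromes, Eq.~\eqref{eq:syn} determines all node values from $u$:
\begin{align}
c_v(u)=f_S(u)+z_v\qquad\text{for }v\in\TT_S.
\end{align}
Here $f_{\{i\}}=u_i$, and if the root $v_0$ of $\TT_S$ has parents $v'\in\TT_{\{i\}}$ and $v''\in\TT_{S\setminus\{i\}}$, then
\begin{align}\label{eq:f}
f_S=(u_i+z_{v'})(f_{S\setminus\{i\}}+z_{v''})+\sigma_{v_0}\pmod M.
\end{align}
Write $\mathrm{bit}_i(c)$ for the $i$th bit of the code of $c\in\Z_M$, and set
\begin{align}\label{eq:kappa}
\kappa(u)=\sum_v\sum_{i=1}^4e_{v,i}\,\mathrm{bit}_i(c_v(u))\pmod p,\qquad
A_{\y}(g)=\sum_u\zeta^{Q(w)+\kappa(u)}\,\omega^{\sum_Sg_Sf_S(u)}\quad\text{for }g\in\Z_M^\FF.
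\end{align}

\begin{lemma}\label{lem:exclude}
For every string $\y$, the function $A_{\y}$ has a zero. If $\bar h(\y)$ denotes its lexicographically first zero, then on every input $\x$ the output of the circuit satisfies $\bar h(\y)\ne h(\x)$ with probability one.
\end{lemma}

\begin{proof}
By induction from Eq.~\eqref{eq:f}, $f_S$ is $u^S$ plus a $\Z_M$-linear combination of monomials $u^T$ with $T\subsetneq S$. This has two consequences. First, each summand of $\kappa$ depends only on the variables of one set in $\FF$, so $\kappa$ is slice-affine. Second, $\FF\cup\{\emptyset\}$ is closed under taking subsets, so $1$ and the $f_S$ span all slice-affine functions over $\Z_M$. The function $\lambda$ of Lemma~\ref{lem:cancel} can thus be written as $g_0+\sum_Sg_Sf_S$, and this gives $A_{\y}(g)=0$.

Now consider an outcome $\y$ that uses only legal codes, since the others have amplitude zero. For each $u$, exactly one assignment of the node values has the syndromes in $\y$, namely $(c_v(u))_v$. Up to a positive factor independent of $u$, its contribution to the amplitude of $\y$ is
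\begin{align}
\zeta^{Q(w)}\cdot\omega^{\sum_{v\text{ port}}x_vc_v(u)}\cdot\zeta^{\kappa(u)}
=\omega^{\sum_{v\text{ port}}x_vz_v}\,\zeta^{Q(w)+\kappa(u)}\,\omega^{\sum_Sh_S(\x)f_S(u)}.
\end{align}
Summing over $u$ gives a multiple of $A_{\y}(h(\x))$, which is zero if $h(\x)=\bar h(\y)$.
\end{proof}

\begin{definition}
A string $\y$ \textit{answers a $(p,b)$-block correctly} on input $\x$ if $\bar h(\y)\ne h(\x)$.
\end{definition}

\section{Proof and Extensions of Theorem 1}

Let $E\subseteq\{0,1\}^n$, and let $g$ be a function of $\x$ with any range. We say that $g$ has \textit{degree at most $\Delta$ on $E$} if the indicator of each of its values agrees on $E$ with a polynomial over $\F_p$ of degree at most $\Delta$ in the bits of $\x$. We use two rules.
\begin{itemize}
\item[(a)] The degree of any function of $g_1,\dots,g_K$ is at most the sum of their degrees. Indeed, its indicators are sums of products of one indicator for each $g_i$.
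\item[(b)] A sum modulo $p$ of any number of $\Z_p$-valued functions of degree at most $\Delta$ has degree at most $(p-1)\Delta$. Indeed, the sum agrees on $E$ with a polynomial $G$ of degree at most $\Delta$, and its indicators are $1-(G-\alpha)^{p-1}$.
\end{itemize}

The first lemma is the approximation of Refs.~\cite{Razborov,Smolensky}, written for real-valued neurons.

\begin{lemma}\label{lem:network}
For a deterministic $p$-network of formal degree $d$, there is a random set $E_1\subseteq\{0,1\}^n$ such that each $\x$ lies in $E_1$ with probability at least $3/4$, and every output bit always has degree at most $d$ on $E_1$.
\end{lemma}

\begin{proof}
Put $\ell=\lceil2\log(2s)\rceil$. For each pooling neuron, choose independent uniform coefficients $\xi_{i,1},\dots,\xi_{i,\ell}\in\F_p$ for each incoming value $v_i$. For a real threshold $\tau$, consider the $\ell$ sums
\begin{align}\label{eq:test}
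\sum_{i\,:\,g_i(v_i)\ge\tau}\xi_{i,l}\pmod p,\qquad l=1,\dots,\ell,
\end{align}
where the $v_i$ are the true values on input $\x$. Let $E_1$ consist of the inputs on which, for every pooling neuron and every $\tau$ with a nonempty index set, some sum is nonzero. For fixed $\x$, a neuron has at most $s$ distinct nonempty index sets as $\tau$ varies. Hence $\Pr[\x\notin E_1]\le s^2p^{-\ell}\le1/4$.

It remains to check that a neuron multiplies the degree on $E_1$ by at most its cost. For general and modular neurons, this follows from (a) and (b). For a pooling neuron, the indicator of $\max_ig_i(v_i)\ge\tau$ is, on $E_1$, a function of the $\ell$ sums in Eq.~\eqref{eq:test}. Its degree is therefore at most $\ell(p-1)$ times the largest incoming degree. The indicator of each value of the maximum is a difference of two such indicators, and applying $F$ does not increase the degree.
\end{proof}

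From now on, $\y$ is the part of the network's output that belongs to a block, so every quantity defined from $\y$ is a function of $\x$.

\begin{lemma}\label{lem:decode}
If all syndromes, offsets, and outcomes $e_{v,i}$ of a $(p,b)$-block have degree at most $\Delta$ on $E$, then $\bar h$ has degree at most $C_p\Delta$ on $E$, where $C_p=3t+2^{\nu+r}(p-1)(3t+2)$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:f}, the list of functions $(f_S)_{S\in\FF}$ is determined by at most $t$ syndromes and $2t$ offsets. It has degree at most $3t\Delta$ by (a). For fixed $u$, each summand of $\kappa(u)$ is determined by this list, one offset, and one outcome. By (a) and (b), $\kappa(u)$ has degree at most $(p-1)(3t+2)\Delta$. Finally, $\bar h$ is a function of the list and the $2^{\nu+r}$ values $\kappa(u)$.
\end{proof}

We next show that low-degree functions rarely exclude a value in many blocks at once. The proof adapts the rank argument of de Oliveira and Hsieh~\cite[Sec.~5]{dOH} to our predicate and to uniformly random bits.

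\begin{lemma}\label{lem:rank}
There are absolute constants $b_0$ and $\pi_0\in(0,1)$ with the following property. Consider $k$ blocks with parameters $(p,b)$, where $b\ge b_0$, on disjoint sets of input bits. Let $h^{(1)},\dots,h^{(k)}$ be their vectors of sums. Suppose that $g^{(1)},\dots,g^{(k)}$ take values in $\Z_M^\FF$, have degree at most $\sqrt b$ on $E\subseteq\{0,1\}^n$, and satisfy $g^{(l)}(\x)\ne h^{(l)}(\x)$ for all $l$ and all $\x\in E$. Then
\begin{align}
2^{-n}|E|\le(1-\pi_0^t)^k.
\end{align}
\end{lemma}

\begin{proof}
Call a port of these blocks \textit{free} if its symbol is less than $M$. Condition on the set $V$ of free ports and on all input bits outside them. The free symbols are then uniform on $\Z_M^V$. Let $E'\subseteq\Z_M^V$ be the corresponding part of $E$.

Since $p\nmid M$, some extension field $\mathbb K$ of $\F_p$ has an element $\theta$ of order $M$. The characters $\chi_\alpha(\x)=\theta^{\sum_{v\in V}\alpha_vx_v}$, for $\alpha\in\Z_M^V$, form a basis of the functions $\Z_M^V\to\mathbb K$. Let $|\alpha|$ be the number of nonzero entries of $\alpha$. A monomial of degree at most $\sqrt b$ in the input bits depends on at most $\sqrt b$ free symbols. It is therefore a combination of characters $\chi_\beta$ with $|\beta|\le\sqrt b$.

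On $E'$ we have $h^{(l)}-g^{(l)}\ne0$, and so $\sum_{\xi\in\Z_M^\FF}\theta^{\xi\cdot(h^{(l)}-g^{(l)})}=0$. Separating the term $\xi=0$ and multiplying by $\chi_\alpha$ gives
\begin{align}\label{eq:reduce}
\chi_\alpha=-\sum_{\xi\ne0}\theta^{-\xi\cdot g^{(l)}}\,\theta^{\xi\cdot h^{(l)}}\chi_\alpha\qquad\text{on }E'.
\end{align}
The function $\theta^{\xi\cdot h^{(l)}}$ is a constant multiple of $\chi_{\tilde\xi}$, where $\tilde\xi$ equals $\xi_S$ on the free ports of the tree $\TT_S$ in block $l$ and is zero on the other blocks. The function $\theta^{-\xi\cdot g^{(l)}}$ is a $\mathbb K$-linear combination of the indicators of $g^{(l)}$. On $E'$, the right side of Eq.~\eqref{eq:reduce} is thus a combination of characters $\chi_{\alpha+\tilde\xi+\beta}$ with $\xi\ne0$ and $|\beta|\le\sqrt b$.

For a given tree, let $N_c$ be the number of its free ports with $\alpha_v=c$. Call the tree \textit{deficient} if $N_c>N_0+\sqrt b$ for all nonzero $c\in\Z_M$. Call $\alpha$ \textit{reducible} if all $t$ trees of some block $l$ are deficient. Adding $\xi_S\ne0$ to the entries of a deficient tree raises its number of zero entries from $N_0$ to $N_{-\xi_S}$. For reducible $\alpha$ and this block $l$, it follows that $|\alpha+\tilde\xi|<|\alpha|-\sqrt b$ for every $\xi\ne0$, and hence $|\alpha+\tilde\xi+\beta|<|\alpha|$. By induction on $|\alpha|$, the characters with irreducible $\alpha$ span all functions on $E'$. Comparing dimensions,
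\begin{align}\label{eq:dim}
M^{-|V|}|E'|\le\Pr_{\alpha\in\Z_M^V}[\alpha\text{ is irreducible}].
\end{align}

We now average over the conditioning. The pair $(V,\alpha)$ can be generated by drawing an independent uniform symbol from $\{0,\dots,15\}$ at every port and retaining the symbols below $M$. Different trees are then deficient independently, with a common probability $\pi$, and Eq.~\eqref{eq:dim} averages to $2^{-n}|E|\le(1-\pi^t)^k$.

To bound $\pi$, let $N_0,\dots,N_{15}$ count the values among $b$ uniform symbols. By the central limit theorem, the vector $((N_c-N_0)/\sqrt b)_{c=1}^{15}$ converges to a centered Gaussian with covariance $(I+J)/16$, where $J$ is the all-ones matrix. This covariance is nonsingular, so the probability that all fifteen coordinates exceed $1$ has a positive limit. Thus $\pi\ge\pi_0$ for all $b\ge b_0$.
\end{proof}

For the planar layout we also need the following known result.

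\begin{lemma}[Alman and Williams~\cite{AW}]\label{lem:AW}
Let $f$ be a symmetric Boolean function of $N$ bits, and let $0<\varepsilon\le1/2$. Over any field, there is a distribution on polynomials of degree $O(\sqrt{N\log(1/\varepsilon)})$ such that, on each input, the sampled polynomial equals $f$ with probability at least $1-\varepsilon$.
\end{lemma}

Lemma~\ref{lem:AW} applies to the indicator that a sum of $N$ four-bit integers has a given residue modulo $M$. When each bit of weight $2^i$ is listed $2^i$ times, this indicator is a symmetric function of $15N$ bits.

\begin{proposition}\label{prop:blocks}
For every prime $p$ there are constants $B_p\ge\max(b_0,t^2)$, $\delta_p\in(0,1/4]$, and $\rho_p\in(0,1)$ with the following property. Consider $k$ blocks with parameters $(p,b)$ on disjoint parts of a uniform $n$-bit input, where
\begin{align}\label{eq:b}
b\ge B_p\,d^2\log^2(2d)\quad\text{(binary layout)},\qquad b\ge B_p\,d^4\log^2(2n)\quad\text{(planar layout)}.
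\end{align}
A randomized $p$-network of formal degree $d$ answers at least $(1-\delta_p)k$ of these blocks correctly with probability at most $2e^{-\rho_pk}$.
\end{proposition}

\begin{proof}
By averaging, we may assume that the network is deterministic. Let $G$ be the set of inputs on which it answers at least $(1-\delta_p)k$ blocks correctly, and let $E_1$ be the random set of Lemma~\ref{lem:network}.

In the binary layout, each syndrome, offset, and outcome depends on at most $4\log b$ output bits. By Lemma~\ref{lem:decode}, the value $\bar h$ of each block has degree at most $4C_pd\log b$ on $E_1$. Put $E_2=\{0,1\}^n$ in this case.

In the planar layout, an offset is a sum of $O(t\sqrt b)$ syndromes. The blocks have at most $n$ nodes in total, so their offsets have at most $15n$ indicators. Apply Lemma~\ref{lem:AW} to each indicator, as a function of the output bits, with $\varepsilon=1/(60n)$. Let $E_2$ be the set of inputs for which all the sampled polynomials are correct on the network's output. Each input lies in $E_2$ with probability at least $3/4$. By Lemma~\ref{lem:decode}, each $\bar h$ has degree $O_p(d\,b^{1/4}\sqrt{\log(2n)})$ on $E_1\cap E_2$.

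In both cases, Eq.~\eqref{eq:b} with $B_p$ large enough makes the degree at most $\sqrt b$. Every input lies in $E_1\cap E_2$ with probability at least $1/2$. We can therefore fix the random choices so that $E=G\cap E_1\cap E_2$ satisfies
\begin{align}
|E|\ge|G|/2.
\end{align}

Partition $E$ according to the set of blocks answered incorrectly. There are at most $e^{H(\delta_p)k}$ parts, where $H$ is the binary entropy in natural units. Apply Lemma~\ref{lem:rank} to each part, using the blocks answered correctly there and their values $\bar h$ as the functions $g^{(l)}$. There are at least $3k/4$ such blocks, so each part has density at most $\exp(-3\pi_0^tk/4)$. Choose $\delta_p$ with $H(\delta_p)\le\pi_0^t/4$, and put $\rho_p=\pi_0^t/2$. Then $2^{-n}|G|\le2e^{-\rho_pk}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $t_p$ for the value of $t$ belonging to $p$. For every prime $p$ and every integer $j\ge1$ with $4^j\ge t_p^2$, take $\lfloor X_{p,j}\rfloor$ blocks with parameters $(p,4^j)$, where
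\begin{align}
X_{p,j}=\frac{n}{p^2j^2\cdot4t_p4^j}.
\end{align}
These blocks need at most $n\sum_pp^{-2}\sum_jj^{-2}<n$ input bits, since $\sum_pp^{-2}<1/2$. Give them disjoint sets of input bits and ignore the remaining bits. A label is acceptable if it answers every block correctly. This defines $R^*$ for the binary layout and $R^*_{\rm 2D}$ for the planar layout.

Run the block circuits in parallel, placing the planar blocks in disjoint regions of the grid. By Sec.~I, the depth is an absolute constant and there are $O(n)$ qubits. By Lemma~\ref{lem:exclude}, the loss is zero.

Now fix a $p$-network of formal degree $d$. Let $j$ be the least integer for which $b=4^j$ satisfies Eq.~\eqref{eq:b}. An acceptable label answers all the $(p,4^j)$-blocks correctly, so Proposition~\ref{prop:blocks} gives
\begin{align}
1-\LL_P\le2\exp(-\rho_pX_{p,j}/2).
\end{align}
Here we used $\lfloor X_{p,j}\rfloor\ge X_{p,j}/2$ when $X_{p,j}\ge1$; otherwise the right side exceeds $1$. In the binary layout, $4^j=O_p(d^2\log^2(2d))$ and $j=O_p(\log(2d))$, which proves Eq.~\eqref{eq:main}. In the planar layout we may assume $d\le n$, since otherwise the claim is trivial for $\gamma_p\le\ln2$. Then $4^j=O_p(d^4\log^2(2n))$ and $j=O_p(\log(2n))$, which proves the second bound.
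\end{proof}

The bounds also hold for the relation defined by the support of the quantum circuit, because that relation accepts only labels that ours accepts. They extend as well to the Kullback--Leibler loss considered in Ref.~\cite{Zhang}. Let $P_Q(\cdot|\x)$ and $P_C(\cdot|\x)$ be the quantum and classical output distributions. Since $P_Q(\cdot|\x)$ is supported on acceptable labels, two applications of Jensen's inequality give
\begin{align}
\mathbb E_{\x}\,D_{\rm KL}\big(P_Q(\cdot|\x)\,\|\,P_C(\cdot|\x)\big)\ge-\ln\big(1-\LL_P(R^*,C)\big)\ge\frac{\gamma_pn}{d^2\log^4(2d)}-\ln2.
\end{align}

We finish this section by showing that the dependence on $d$ is nearly tight.

\begin{proposition}\label{prop:tight}
For every prime $p$ and every $d\ge1$, some randomized $p$-network of formal degree at most $d$ succeeds on $R^*$ with probability at least $\frac12\exp(-O_p(n\log(2n)/d^2))$.
\end{proposition}

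\begin{proof}
Consider any block of $R^*$, for any prime, and fix an output string $\y^0$ for it. Some input has $h=\bar h(\y^0)$. Let $\y^1$ be a possible quantum output on that input. By Lemma~\ref{lem:exclude}, $\bar h(\y^0)$ and $\bar h(\y^1)$ differ in some coordinate $S$. The following rule is therefore always correct: output $\y^1$ if $h_S(\x)=\bar h_S(\y^0)$, and output $\y^0$ otherwise.

By Lemma~\ref{lem:AW}, this test is computed with error $1/(2n)$ by a random polynomial over $\F_p$ of degree $O(\sqrt{b\log(2n)})$. General neurons compute its monomials, and one modular neuron for each output bit completes the rule. The formal degree is at most $d$ for all blocks with $b\le B$, where $B=\Omega_p(d^2/\log(2n))$. With probability at least $1/2$, all these blocks are answered correctly.

There are at most $n/B$ other blocks. On each of them, choose between $\y^0$ and $\y^1$ with an independent fair coin. The overall success probability is at least $2^{-1-n/B}$.
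\end{proof}

Since every $M$ divides $30$, the same rule solves $R^*$ exactly with one layer of neurons that sum modulo $30$. For this task, Theorem~\ref{thm:main} therefore cannot be extended to arbitrary composite moduli.

\section{Proof of Theorem 2}

Fix $p$ and use the binary layout. A $(p,b)$-block has at most $C_0tb$ noise locations, including those on its input qubits, for an absolute constant $C_0\ge1$. Let $b$ be the largest power of four with
\begin{align}
C_0tb\,\eta\le\delta_p/2.
\end{align}
If $\gamma'_p$ is small enough, this power exists and satisfies $b>\delta_p/(8C_0t\eta)\ge B_p$. Take $k=\lfloor n/(4tb)\rfloor$ blocks on disjoint input bits. Since $4tb\le1/\eta$ and $\eta n\ge1$, we have $k\ge\eta n/2$. Declare a label acceptable if it answers at least $(1-\delta_p)k$ blocks correctly.

By Lemma~\ref{lem:exclude}, the quantum circuit answers a block correctly whenever no error occurs in it. The blocks are hit by errors independently, each with probability at most $\delta_p/2$. By the Chernoff bound, more than $\delta_pk$ of them are hit with probability at most
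\begin{align}
e^{-\delta_pk/6}\le e^{-\delta_p\eta n/12}.
\end{align}
This bounds the failure probability of the noisy circuit on every input.

For a $p$-network with $d\log(2d)\le\gamma'_p/\sqrt\eta$, we have
\begin{align}
B_p\,d^2\log^2(2d)\le\frac{B_p(\gamma'_p)^2}{\eta}\le b,
\end{align}
provided that $(\gamma'_p)^2\le\delta_p/(8C_0tB_p)$. Proposition~\ref{prop:blocks} then bounds its success probability by $2e^{-\rho_pk}\le2e^{-\rho_p\eta n/2}$. Taking also $\gamma'_p\le\min(\delta_p/12,\rho_p/2)$ proves both claims. \qed

\end{document}
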